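# On the rates that the Pure Greedy Algorithm can match

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an $M$-coherent dictionary, the Pure Greedy Algorithm (PGA) is known to match polynomial rates of best $m$-term approximation for $m$ up to about $M^{-1/(1+\delta)}$. We characterize all rates that it matches in this range, uniformly over dictionaries. The rate $2^{-c\log^2 m}$ is matched, and no rate $2^{-\omega(\log^2 m)}$ is. The obstruction is metric entropy. If the mutual scalar products of $N$ atoms are all at least $\mu>0$ in absolute value, then each step after the first conveys at most $\log(3N/\mu)$ bits about the signal, whatever rule selects the atoms. We also find how much orthogonalization removes the obstruction. Consider an equiangular dictionary with at least $1/M$ atoms, signals with $j$-term errors at most $2^{-j}$, and $m$ in the same range. A greedy algorithm that updates $k\le m$ coefficients per step then needs, in the worst case, on the order of $m+(m-k)^2/\log(1/M)$ steps to reach the error $2^{-m}$.

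## 1. Introduction

This paper concerns the price of leaving out orthogonalization in greedy approximation. For the Orthogonal Greedy Algorithm (OGA), Livshitz [7] proved that $\|f_{2m}\|\le3\sigma_m(f)$ whenever $m\le 1/(20M)$, improving a result of Temlyakov and Zheltov [11]. In that range OGA therefore matches every rate of best $m$-term approximation.

PGA, also called Matching Pursuit, changes only one coefficient per step. In general dictionaries it can be slow even on 2-sparse signals [2], and its worst-case exponent on the convex hull of a symmetric dictionary is $0.182\ldots$ [5]. Temlyakov and Zheltov discovered that small coherence allows PGA to match every polynomial rate on a long initial interval. We ask how far this extends to faster rates, such as the geometric ones recently studied in [9] in connection with wireless communications.

Section 2 gives a lower bound in terms of metric entropy. It uses neither incoherence nor greediness, only the absence of orthogonal pairs of atoms. Section 3 gives two-sided bounds for incoherent dictionaries and answers the question. Section 4 treats the standard dictionaries that do have orthogonal pairs. The remaining proofs are in Section 5.

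Let $H$ be a real Hilbert space and $\mathcal D$ a set of unit vectors (atoms) with dense span. Its coherence is
$$M:=\sup\{|\langle g,h\rangle|:\ g,h\in\mathcal D,\ g\ne h\},$$
which we assume to be positive. The dictionary is *equiangular* if all these absolute values equal $M$. Logarithms are to base 2, and $L:=\log(1/M)$. The distance from $f$ to the linear combinations of at most $j$ atoms is $\sigma_j(f)$, so $\sigma_0(f)=\|f\|$.

For a finite $U\subset\mathcal D$, let $\Phi_Ux=\sum_{g\in U}x_gg$, let $P_U$ be the orthogonal projection onto $\operatorname{span}U$, and let $Q_U=I-P_U$. If $|U|\le s<1/M$, the Gram matrix of $U$ differs from the identity by at most $Ms$ in the $\ell_1$, $\ell_2$ and $\ell_\infty$ operator norms. Hence
$$(1-Ms)\|x\|_2^2\le\|\Phi_Ux\|^2\le(1+Ms)\|x\|_2^2,\qquad \|P_Uf\|^2\le\frac{\|\Phi_U^*f\|_2^2}{1-Ms}.\tag{1}$$

Fix an integer $1\le k<|\mathcal D|$. A *$k$-pursuit* is any run of the following procedure.

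> Put $f_0:=f$ and $W_0:=\varnothing$. For $n=1,2,\dots$:
>
> 1. Select an atom $\varphi_n\notin W_{n-1}$.
> 2. Form $W_n$ by adding $\varphi_n$ to $W_{n-1}$. If $|W_{n-1}|=k$, also remove one atom of $W_{n-1}$.
> 3. Put $f_n:=Q_{W_n}f_{n-1}$.

The choices may depend on $f$ in any way. The sequence $W_1,\dots,W_n$ is the *path* of the pursuit. The pursuit is *greedy* if $\varphi_n$ always maximizes $|\langle f_{n-1},g\rangle|$ over $g\in\mathcal D$; as usual, we assume that maximizers exist.

The greedy 1-pursuit is PGA, and the first $k$ steps of a greedy $k$-pursuit are those of OGA. Related partial updates are used in practice; see [8].

## 2. An entropy inequality for PGA

Let $\mathcal H_\varepsilon(F)$ be the logarithm of the least number of closed balls of radius $\varepsilon$ that cover $F$. Bounds for entropy in terms of approximation errors go back to Carl [1], and Temlyakov [10] gives versions for $m$-term approximation. In such arguments one encodes both the atoms and their coefficients.

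For PGA the coefficients are almost redundant. Write $f_{n-1}=f_n+c_n\varphi_n$. Since $f_{n-1}\perp\varphi_{n-1}$,
$$c_n=-\frac{\langle f_n,\varphi_{n-1}\rangle}{\langle\varphi_n,\varphi_{n-1}\rangle},\qquad n\ge2,$$
provided that the denominator is nonzero. So the algorithm can be run backwards: the last residual and the list of atoms determine every coefficient except the first.

To quantify this for all $k$, define
$$\mu_k:=\inf\{|\langle Q_Ug,h\rangle|:\ U\subset\mathcal D,\ |U|=k-1,\ g,h\in\mathcal D\setminus U,\ g\neq h\}.$$
Thus $\mu_1=\inf_{g\ne h}|\langle g,h\rangle|$. By (1), $|\langle P_Ug,h\rangle|\le kM^2/(1-Mk)$ when $Mk<1$. In particular,
$$\mu_k\ge\tfrac67M\quad\text{if $\mathcal D$ is equiangular and }k\le\tfrac1{8M}.\tag{2}$$

**Theorem 1** (Entropy inequality). *Let $\mathcal D$ have $N<\infty$ atoms and let $\mu_k>0$. Let $n\ge1$ and $0<\varepsilon\le R$. Suppose that each $f\in F$ has $\|f\|\le R$ and admits a $k$-pursuit with $\|f_n\|\le\varepsilon$. Then*
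$$\mathcal H_{2\varepsilon}(F)\le n\log\frac{3kN}{\mu_k}+k\log\frac R\varepsilon .$$

The coefficient of $n$ does not depend on $\varepsilon$, although every step computes with exact real numbers.

Some non-orthogonality is necessary. In an orthonormal basis, $n$ steps of PGA recover the whole unit ball of an $n$-dimensional coordinate subspace, whose entropy grows like $n\log(1/\varepsilon)$.

Entropy appears in a different role in [6], where the entropy of the convex hull of the dictionary bounds greedy errors from above.

## 3. Rates that PGA can match

The two earlier results closest to ours are upper bounds. The first is due to Gribonval and Vandergheynst [3], who built on the work of Tropp [12].

**Theorem 2.** *Let $f$ be a combination of $m<\frac12(1+1/M)$ atoms. As long as the residual is nonzero, PGA selects only these atoms, and*
$$\|f_n\|^2\le\Big(1-\frac{1-(m-1)M}{m}\Big)^n\|f\|^2.$$

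The second is Corollary 10 of Temlyakov and Zheltov [11].

**Theorem 3.** *Fix $r,\delta>0$. If $\sigma_m(f)\le m^{-r}\|f\|$ throughout the range $m\le(18M)^{-1/(1+\delta)}2^{-\lceil1/\delta\rceil}$, then PGA satisfies $\|f_m\|\le C(\delta,r)m^{-r}\|f\|$ in that range.*

To treat arbitrary rates, take a nonincreasing nonnegative sequence $a=(a_j)_{j\ge0}$ and put
$$\mathcal A(a):=\{f\in H:\ \sigma_j(f)\le a_j\text{ for all }j\ge0\},$$
$$m(\varepsilon):=\#\{j\ge0:\ a_j>\varepsilon\},\qquad I_k(\varepsilon):=\sum_{k\le j<m(\varepsilon)}\log\frac{a_j}{\varepsilon}.$$
Best approximation reaches accuracy $\varepsilon$ on this class with $m(\varepsilon)$ terms. Let $n_k(\varepsilon)$ be the least $n$ such that every greedy $k$-pursuit of every $f\in\mathcal A(a)$ has $\|f_n\|\le\varepsilon$.

When $1\le m=m(\varepsilon)\le1/(8M)$, our test signals are
$$f=\sum_{j=0}^{m-1}x_jg_j,\qquad x\in E:=\Big\{x\in\mathbb R^m:\ \sum_{j=0}^{m-1}\frac{x_j^2}{a_j^2}\le\frac89\Big\},\tag{3}$$
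where $g_0,\dots,g_{m-1}$ are any distinct atoms. They belong to $\mathcal A(a)$, because (1) gives $\sigma_j(f)^2\le\frac98\sum_{i\ge j}x_i^2\le a_j^2$.

**Theorem 4.** *Let $\mathcal D$ be $M$-coherent, finite or infinite, and let $1\le m=m(\varepsilon)\le\frac1{8M}$.*

*(a) We have*
$$n_k(4\varepsilon)\le2m+\frac{I_k(\varepsilon)+m\log m}{\log\frac1{4Mm}}.$$

*(b) If $\mathcal D$ has at least $m$ atoms, then $n_k(\varepsilon/4)\ge m/2$. If also $\mu_k>0$, then*
$$n_k(\varepsilon/4)\ge\frac{I_k(\varepsilon)}{\log\frac{2km}{\mu_k}}.$$
*More precisely, fix any atoms in (3) and any $n\ge1$. The vectors $x$ for which some greedy $k$-pursuit gives $\|f_n\|\le\varepsilon/4$ occupy at most the fraction $(2km/\mu_k)^n\,2^{-I_k(\varepsilon)}$ of the volume of $E$.*

Thus the lower bound describes most signals on every support, however ties are broken.

Put $m_\delta:=(8M)^{-1/(1+\delta)}$. If $1\le m\le m_\delta$, then $L\ge3$, $m\le 1/(8M)$, and
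$$\log\frac1{4Mm}\ge1+\frac{\delta}{1+\delta}(L-3)\ge\frac{\delta L}{3(1+\delta)}.\tag{4}$$
In this range part (a) gives
$$n_k(4\varepsilon)\le C(\delta)\Big(m(\varepsilon)+\frac{I_k(\varepsilon)}{L}\Big).\tag{5}$$
If $\mu_k\ge M^A$ for a fixed $A$, part (b) bounds $n_k(\varepsilon/4)$ from below by a constant multiple of the same expression. For $m$ comparable to $1/M$, a factor of order $L$ remains between the two bounds.

The first corollary says exactly how far Theorem 3 extends.

**Corollary 5.** *Fix $\delta>0$ and a positive nonincreasing sequence $a$. The following are equivalent.*

*(i) There is an integer $K\ge1$ such that, for every $M$, every $M$-coherent dictionary and every $f\in\mathcal A(a)$, PGA satisfies*
$$\|f_{Km}\|\le Ka_m,\qquad1\le m\le m_\delta.$$

*(ii) There is $B\ge0$ such that $a_m\ge(2m)^{-B}a_{\lceil m/2\rceil}$ for all $m\ge1$.*

Condition (ii) holds for $a_m=2^{-c\log^2(m+1)}$ with any $c>0$. Iterating (ii) gives $a_m\ge a_12^{-B\log^2(2m)}$. Hence PGA has a second saturation limit, and it is quasi-polynomial.

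The next corollary shows that Theorem 1 has the right order, and that the cost of PGA is determined by the entropy of the class. Let $n^*(\varepsilon)$ be the least $n$ such that every $f\in\mathcal A(a)$ has *some* 1-pursuit with $\|f_n\|\le\varepsilon$. Clearly $n^*\le n_1$.

**Corollary 6.** *Let $\mathcal D$ have $N$ atoms, with $M^{-1}\le N\le M^{-A}$ and $\mu_1\ge M^A$. If $a_0=a_1$ and $1\le m(\varepsilon)\le m_\delta$, then*
$$c(\delta)\,n_1(4\varepsilon)\le\frac{\mathcal H_{\varepsilon/4}(\mathcal A(a))}{\log(1/M)}\le C(A)\,n^*(\varepsilon/8).$$

Under these assumptions no selection rule improves on the greedy one, apart from constant factors in the accuracy and the number of steps. Updating more coefficients does help.

**Corollary 7.** *Let $\mathcal D$ be equiangular with at least $1/M$ atoms, and let $a_j=2^{-j}$. For $3\le m\le m_\delta-2$ and $1\le k\le m$,*
$$n_k(2^{-m})\asymp m+\frac{(m-k)^2}{\log(1/M)},$$
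*with constants depending only on $\delta$. If the parameters vary so that $\log m=o(L)$ and $(m-k)^2/(mL)\to\infty$, then*
$$n_k(2^{-m})=(1+o(1))\frac{(m-k)^2}{2\log(1/M)}.$$

In this setting, reaching the error $2^{-m}$ in $O(m)$ steps, as OGA does, requires $k\ge m-O(\sqrt{mL})$. For $m\gg L$ this is almost complete orthogonalization.

## 4. Dictionaries containing an orthonormal basis are difficult for PGA

A union of orthonormal bases has $\mu_1=0$, so the entropy argument does not apply to it. Nevertheless, one atom added to a basis produces the same delay.

**Theorem 8.** *Let an $M$-coherent dictionary in $\mathbb R^d$ contain an orthonormal basis and at least one other atom. If $1\le m=m(\varepsilon)\le\frac1{8M}$, then*
$$n_1(\varepsilon/4)\ge\max\Big\{\frac m2,\ \frac{I_1(\varepsilon)}{\log(2d)}\Big\}.$$

For $d\le M^{-A}$ this agrees in order with (5). It applies, for example, to mutually unbiased bases, where $d=M^{-2}$.

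*Proof.* Let $h$ be the additional atom and let $\nu=(2d)^{-1/2}$. The coordinates of $h$ smaller than $\nu$ in absolute value contribute at most $1/2$ to $\|h\|^2$. Each other coordinate contributes at most $M^2$, so there are at least $1/(2M^2)\ge m$ of them. In particular, Theorem 4(b) gives the bound $m/2$. Since $I_1(\varepsilon)=0$ for $m=1$, assume $m\ge2$.

Signs of atoms do not affect PGA. We may therefore choose basis vectors $e_1,\dots,e_{m-1}$ with $\langle h,e_i\rangle=-\nu_i$ and $\nu_i\ge\nu$. Take
$$f=\frac1{\sqrt{2m}}\Big(a_0h+\sum_{i=1}^{m-1}a_ie_i\Big),$$
which is of the form (3). By Theorem 2, every residual has the form $x_0h+\sum x_ie_i$. Selecting $e_i$ replaces $x_i$ by $\nu_ix_0$, and selecting $h$ replaces $x_0$ by $\sum_i\nu_ix_i$. Thus all coefficients remain positive.

Fix $i\geq1$, and let $r_i$ be the number of selections of $e_i$ so far. We claim that at all times
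$$x_i\ge\nu^{2r_i}\frac{a_i}{\sqrt{2m}},\qquad x_0\ge\nu^{2r_i+1}\frac{a_i}{\sqrt{2m}}.$$
This holds initially, since $a_0\ge a_i$. Selecting $h$ gives $x_0\ge\nu x_i$. Selecting $e_i$ gives $x_i\ge\nu x_0$ and increases $r_i$ by one. Other selections change neither coefficient. The claim follows by induction.

By (1) and the inequality between the arithmetic and geometric means,
$$\|f_n\|^2\ge\frac7{16m}\sum_{i=1}^{m-1}\nu^{4r_i}a_i^2\ge\frac7{32}\Big(\prod_{i=1}^{m-1}\nu^{4r_i}a_i^2\Big)^{1/(m-1)}.$$
If $\|f_n\|\le\varepsilon/4$, it follows that $\prod_i(\nu^{2r_i}a_i/\varepsilon)\le1$. Since $\sum r_i\le n$, we obtain $I_1(\varepsilon)\le2n\log(1/\nu)=n\log(2d)$. ∎

## 5. Proofs

The first lemma expresses reversibility in terms of volume. Determinants are a classical source of lower bounds for relaxation methods, as in Kahan's bound for over-relaxation [4]. Our steps are projections and have determinant zero, so we restrict each step to the range of the preceding one.

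**Lemma 9.** *Let $\mu_k>0$, and let $W_1,\dots,W_n$ be a path whose atoms lie in a finite-dimensional subspace $X$. Put*
$$T=Q_{W_n}\cdots Q_{W_1},\qquad X_i=X\cap W_i^\perp,\qquad\kappa=\min(n,k).$$
*Then $T$ vanishes on $\operatorname{span}W_\kappa$ and is the identity on $X^\perp$. It maps $X_\kappa$ bijectively onto $X_n$, multiplying volume by at least $\mu_k^n$.*

*Proof.* The sets $W_1,\dots,W_\kappa$ increase, so $Q_{W_\kappa}\cdots Q_{W_1}=Q_{W_\kappa}$. This operator vanishes on $\operatorname{span}W_\kappa$ and fixes $X_\kappa$. Every factor of $T$ fixes $X^\perp$.

For $i>k$, write $W_{i-1}=U\cup\{\psi\}$ and $W_i=U\cup\{\varphi\}$, where $|U|=k-1$ and $\psi\ne\varphi$. Since $\mu_k>0$, the vectors $Q_U\psi$ and $Q_U\varphi$ are nonzero. Their normalizations $u$ and $v$ satisfy
$$|\langle u,v\rangle|\ge|\langle Q_U\psi,\varphi\rangle|\ge\mu_k.$$

Inside $X\cap U^\perp$, the spaces $X_{i-1}$ and $X_i$ are the hyperplanes with normals $u$ and $v$. The map $Q_{W_i}$ projects the first orthogonally onto the second, and such a projection multiplies volume by $|\langle u,v\rangle|$. There are $n-\kappa$ such steps, and $\mu_k\le1$. ∎

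*Proof of Theorem 1.* We use the standard volume estimate. Let $Z$ be a bounded convex symmetric subset of a $p$-dimensional Euclidean space, containing the ball $B_\varepsilon$ of radius $\varepsilon$ about the origin. Then $Z$ has an $\varepsilon$-net of at most $3^p\operatorname{vol}Z/\operatorname{vol}B_\varepsilon$ points. Indeed, the balls of radius $\varepsilon/2$ around a maximal $\varepsilon$-separated subset of $Z$ have disjoint interiors and lie in $\frac32Z$.

There are at most $(kN)^n$ paths of length $n$. Fix one, and let $X$ be the span of its atoms, so that $\dim X\le n$. Suppose that $\|f\|\le R$ and $\|Tf\|\le\varepsilon$. Decompose
$$f=y+z+w,\qquad y\in\operatorname{span}W_\kappa,\quad z\in X_\kappa,\quad w\in X^\perp.$$
By Lemma 9, $\|Tz\|^2+\|w\|^2\le\varepsilon^2$.

The set $Z=\{z\in X_\kappa:\|Tz\|\le\varepsilon\}$ contains $B_\varepsilon$, because $T$ is a contraction. By Lemma 9, its volume is at most $\mu_k^{-n}\operatorname{vol}B_\varepsilon$. The vector $y$ lies in a ball of radius $R$ and dimension at most $k$. The product of $\varepsilon$-nets for these two sets therefore has at most $3^n\mu_k^{-n}(R/\varepsilon)^k$ points.

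Replacing $y$ and $z$ by net points and $w$ by zero changes $f$ by at most $\sqrt3\,\varepsilon$. Taking the union over all paths completes the proof. ∎

For a greedy pursuit, put
$$d_n=|\langle f_{n-1},\varphi_n\rangle|=\max_{g\in\mathcal D}|\langle f_{n-1},g\rangle|.$$
Since $\|f_n\|^2\le\|f_{n-1}\|^2-d_n^2$, the residual norms do not increase and $d_n\to0$. The next lemma is the usual correct-selection argument of [3, 12], applied to $k$-pursuits.

**Lemma 10.** *Let $S\subset\mathcal D$, $|S|\le\frac1{4M}$, and $\theta=\sup_{g\in\mathcal D}|\langle Q_Sf,g\rangle|$. If $d_1,\dots,d_n>\frac32\theta$, then $\varphi_1,\dots,\varphi_n\in S$ and*
$$\|f_n\|^2\le\|Q_Sf\|^2+\tfrac43|S|\,d_{n+1}^2.$$

*Proof.* Suppose that $\varphi_i$ is the first selected atom outside $S$. Then $f_{i-1}=Q_Sf+\Phi_Sx$ for some $x$. Testing against the atoms of $S$ gives $d_i\ge\frac34\|x\|_\infty$. Testing against $\varphi_i$ gives
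$$d_i\le\theta+\tfrac14\|x\|_\infty\le\theta+\tfrac13d_i.$$
Thus $d_i\le\frac32\theta$, and so $i>n$. Consequently $Q_Sf_n=Q_Sf$, and the second inequality in (1) bounds $\|P_Sf_n\|$. ∎

**Lemma 11.** *Put $M'=\frac43M$. If $|W_n|\le\frac1{4M}$, then for every atom $g$*
$$|\langle f_n,g\rangle|\le|\langle f_{n-1},g\rangle|+M'd_n.$$
*In particular, $d_{n+1}\le(1+M')d_n$.*

*Proof.* For $g\in W_n$ the left side is zero. Write $f_{n-1}-f_n=\Phi_{W_n}c$. The vector $f_{n-1}$ is orthogonal to every atom of $W_n$ other than $\varphi_n$. Hence the Gram matrix of $W_n$ sends $c$ to a vector of $\ell_1$ norm $d_n$, which gives $\|c\|_1\le\frac43d_n$. For $g\notin W_n$ we conclude that $|\langle\Phi_{W_n}c,g\rangle|\le M'd_n$. ∎

*Proof of Theorem 4(a).* Fix $f\in\mathcal A(a)$ and a greedy $k$-pursuit. For $t>0$, let $\tau(t)$ be the largest $n\ge0$ with $d_1,\dots,d_n>t$. Let $u(t)$ be the number of distinct atoms among $\varphi_1,\dots,\varphi_{\tau(t)}$.

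*Step 1: a stopping level.* Since $\sigma_m(f)\le\varepsilon$, there is a set $S$ of at most $m$ atoms with $\|Q_Sf\|\le\frac43\varepsilon$. As long as some atom $g$ has $|\langle Q_Sf,g\rangle|>\frac{4\varepsilon}{3\sqrt m}$, add it to $S$. Each addition decreases $\|Q_Sf\|^2$ by more than $\frac{16\varepsilon^2}{9m}$. The process therefore stops with $|S|\le2m$.

Put $t_0=2\varepsilon/\sqrt m$. By Lemma 10, the first $\tau(t_0)$ selected atoms lie in $S$, and
$$\|f_{\tau(t_0)}\|^2\le\tfrac{16}9\varepsilon^2+\tfrac43\cdot2m\,t_0^2<16\varepsilon^2.$$
It remains to bound $\tau(t_0)$. Lemma 11 applies to all steps $n\le\tau(t_0)$, since $W_n\subset S$.

*Step 2: the number of distinct atoms.* Put $b_j=\max(a_j,\varepsilon)$. We claim that
$$u(t)\le\#\{0\le j<2m:\ 2b_j>t\},\qquad t\ge t_0.\tag{6}$$
For $t<2\varepsilon$, this is the bound $u(t)\le2m$ from Step 1.

For $t\ge2\varepsilon$, the right side is a number $j_0\le m$ with $\sigma_{j_0}(f)\le t/2$. Choose a set $S'$ of at most $j_0$ atoms with $\|Q_{S'}f\|\le2t/3$. Lemma 10, applied to $S'$, gives $u(t)\le j_0$.

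*Step 3: repetitions.* Put $q=4Mm\le\frac12$. Fix $t\ge t_0$ and let $p=\tau(t/q)$, so that $d_{p+1}\le t/q$. We claim that $\varphi_{p+1},\dots,\varphi_{\tau(t)}$ are distinct and lie outside $W_p$.

Otherwise, take the first $n\in(p,\tau(t)]$ such that $\varphi_n\in W_l$ for some $p\le l<n$. The atoms $\varphi_{p+1},\dots,\varphi_{n-1}$ are distinct elements of $S$, so $n-1-p\le2m$. Since $\langle f_l,\varphi_n\rangle=0$, Lemma 11 gives
$$d_n\le M'\sum_{i=p+1}^{n-1}d_i\le\big((1+M')^{2m}-1\big)\frac tq\le\big(e^{8Mm/3}-1\big)\frac tq\le t.$$
Here we used $e^y-1\le\frac32y$ for $0\le y\le\frac13$. This contradicts $n\le\tau(t)$ and proves the claim.

As $|W_p|=\min(p,k)$, we obtain $\tau(t)-p+\min(p,k)\le u(t)$, that is,
$$\tau(t)\le u(t)+\big(\tau(t/q)-k\big)_+.\tag{7}$$

*Step 4: summation.* Let $t_l=t_0q^{-l}$. By (7),
$$(\tau(t_l)-k)_+\le(u(t_l)-k)_++(\tau(t_{l+1})-k)_+,$$
and $\tau(t_l)=0$ for large $l$. Using (6) and the monotonicity of $b_j$, we get
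$$\tau(t_0)\le2m+\sum_{l\ge1}(u(t_l)-k)_+\le2m+\sum_{k\le j<2m}\#\{l\ge1:\ t_l<2b_j\}.$$
The $j$-th count is at most $\log(\sqrt m\,b_j/\varepsilon)/\log(1/q)$. These numerators sum to at most $I_k(\varepsilon)+m\log m$. ∎

*Proof of Theorem 4(b).* Let $S=\{g_0,\dots,g_{m-1}\}$ and $\Phi=\Phi_S$. For $f\in\operatorname{span}S$, Lemma 10 with $\theta=0$ shows that only atoms of $S$ are selected while the residual is nonzero.

The constant vector with $x_j^2=\frac{8\varepsilon^2}{9m}$ belongs to $E$. After $n<m/2$ steps, more than half of its coefficients are unchanged. By (1), $\|f_n\|^2\ge\frac7{18}\varepsilon^2$. Thus $n_k(\varepsilon/4)\ge m/2$.

Now let $\mu_k>0$. If $k\ge m$, then $I_k(\varepsilon)=0$ and nothing remains to prove, so let $k<m$. Once the residual is zero, the path can be continued inside $S$ without changing it. It is therefore enough to consider the paths of length $n$ inside $S$. There are at most $(km)^n$ of them.

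Fix such a path and apply Lemma 9 with $X=\operatorname{span}S$. Let $J$ be the index set of $W_\kappa$, and put $x'=(x_j)_{j\notin J}$. The vector $Q_{W_\kappa}\Phi x$ depends only on $x'$. By (1), its norm is at least $\sqrt{7/8}\,\|x'\|_2$, so $x'\mapsto Q_{W_\kappa}\Phi x$ is a bijection onto $X_\kappa$. Hence the condition $\|T\Phi x\|\le\varepsilon/4$ confines $x'$ to a set of volume at most
$$\mu_k^{-n}\,\omega_{m-\kappa}\Big(\sqrt{\tfrac87}\,\frac\varepsilon4\Big)^{m-\kappa},$$
where $\omega_p$ is the volume of the unit ball in $\mathbb R^p$.

Let $E_J$ and $E'$ be the projections of $E$ onto the coordinates in $J$ and outside $J$. Then
$$2^{-1/2}(E_J\times E')\subset E\subset E_J\times E',\qquad\operatorname{vol}E'=\omega_{m-\kappa}\prod_{j\notin J}\sqrt{\tfrac89}\,a_j.$$
So the fraction of $E$ on which this path succeeds is at most
$$2^{m/2}\mu_k^{-n}\prod_{j\notin J}\frac{3\varepsilon}{4\sqrt7\,a_j}\le2^{\kappa/2}\mu_k^{-n}\prod_{j\notin J}\frac\varepsilon{a_j}\le\Big(\frac2{\mu_k}\Big)^n2^{-I_k(\varepsilon)}.$$
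The last step uses $|J|\le k$ and $a_0\ge\dots\ge a_{m-1}>\varepsilon$.

Summing over the paths proves the assertion about volume. For $n=n_k(\varepsilon/4)$ the fraction equals one, which gives the lower bound. ∎

*Proof of Corollary 5.* Assume (ii), and let $1\le j\le m\le m_\delta$. Applying $i\mapsto\lceil i/2\rceil$ to $m$ a total of $\lceil\log(m/j)\rceil$ times gives an index at most $j$. Since $2m\le1/M$, we get $\log(a_j/a_m)\le BL\lceil\log(m/j)\rceil$. Therefore
$$I_1(a_m)\le BL\Big(m+\log\frac{m^m}{m!}\Big)\le3BLm.$$
Also $m(a_m)\le m$. If $m(a_m)=0$, then already $\|f\|\le a_m$. Otherwise (5) gives $n_1(4a_m)\le C(\delta)(1+3B)m$. This proves (i).

Assume (i), and fix $m$. Put $M=\frac18m^{-1-\delta}$, so that $m_\delta=m$. Take any equiangular dictionary with this coherence and more than $m$ atoms. One example consists of the vectors $\sqrt M\,e_0+\sqrt{1-M}\,e_i$, $1\le i\le m+1$, in their span, where the $e_i$ are orthonormal.

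Put $\varepsilon=4Ka_m$, so that $m(\varepsilon)\le m$. If $a_{\lceil m/2\rceil}>\varepsilon$, Theorem 4(b) gives
$$Km\ge n_1(\varepsilon/4)\ge\frac{I_1(\varepsilon)}{2L}\ge\frac m{4L}\log\frac{a_{\lceil m/2\rceil}}\varepsilon.$$
Whether or not $a_{\lceil m/2\rceil}>\varepsilon$, we thus have
$$a_{\lceil m/2\rceil}\le4KM^{-4K}a_m\le M^{-5K}a_m.$$
Since $1/M\le(2m)^{3+\delta}$, this is (ii) with $B=5K(3+\delta)$. ∎

*Proof of Corollary 6.* Write $m=m(\varepsilon)$ and $\mathcal H=\mathcal H_{\varepsilon/4}(\mathcal A(a))$. By (1), the signals (3) fill a set of $m$-dimensional volume at least $(7/9)^{m/2}\omega_m\prod_{j<m}a_j$. Comparison with the volume of a ball of radius $\varepsilon/4$ gives
$$\mathcal H\ge I_0(\varepsilon).\tag{8}$$

Next, take $m$ disjoint groups of $\ell=\lfloor1/(Mm)\rfloor\ge8$ atoms. Choosing one atom from each group gives a word of length $m$ in $\ell$ letters. A Hamming ball of radius $m/2$ contains at most $2^m\ell^{m/2}$ words. So there are at least $(\ell/4)^{m/2}$ words at mutual distances greater than $m/2$.

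For each of these words, sum its atoms with the common coefficient $\varepsilon\sqrt{8/(9m)}$. The resulting signals are of the form (3). By (1), their squared mutual distances are at least $\frac34\cdot\frac89\varepsilon^2>(\varepsilon/2)^2$. Since $\ell/4\ge\max\{2,\frac1{8Mm}\}\ge(4Mm)^{-1/2}$, we obtain
$$\mathcal H\ge\frac m4\log\frac1{4Mm}.$$
Together with (4), (5) and (8), this proves the left inequality.

For the right inequality, let $n=n^*(\varepsilon/8)$, which we may assume finite. It is at least one, because $a_0g\in\mathcal A(a)$ for any atom $g$ and $a_0>\varepsilon$. Theorem 1 with $k=1$ and $R=a_0$ gives
$$\mathcal H\le(2A+1)Ln+3+\log\frac{a_0}\varepsilon.$$
Since $a_0=a_1$, inequality (8) shows that the last term is at most $\mathcal H/2$. As $Ln\ge3$, we conclude that $\mathcal H\le(4A+4)Ln$. ∎

*Proof of Corollary 7.* For $a_j=2^{-j}$ and an integer $s\ge1$,
$$m(2^{-s})=s,\qquad I_k(2^{-s})=\tfrac12(s-k)_+\big((s-k)_++1\big).$$
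Apply Theorem 4(a) with $s=m+2$, and Theorem 4(b) with $s=m-2$, using (2). This gives
$$n_k(2^{-m})\le2(m+2)+\frac{\frac12(m-k)^2+O(m\log m)}{L-\log(4(m+2))}$$
and
$$n_k(2^{-m})\ge\max\Big\{\frac{m-2}2,\ \frac{\frac12(m-k)^2-2m}{L+2\log m+2}\Big\}.$$
By (4), both denominators are comparable to $L$, and $\log m\le L$. This proves the order estimate.

Under the additional assumptions, both denominators are $(1+o(1))L$, and $m=o((m-k)^2/L)$. The asymptotic formula follows. ∎
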